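# How slowly does Value-Ramp learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Value-Ramp is known to get rid of rewardless cycles eventually, on every reducible and restartable navigation problem. We show that this can take $2^{\Omega(n^2)}$ steps on a problem with $n$ states, two actions and fair coin flips, although such a problem has only $2^n$ policies. A matching upper bound shows that the exponent is optimal when the reward is $O(n)$ times the step size.

**Contents.** 1 Introduction · 2 Greedy Value-Ramp · 3 Slow learning under fair coins · 4 Learning time on all RR problems · 5 Conclusion and further work · Appendix

## 1 Introduction

In neural models of reinforcement learning, the activity of value neurons climbs as the agent nears a reward (Frémaux et al., 2013). Ameloot and Van den Bussche (2016) turned this picture into an algorithm over the natural numbers, called Value-Ramp. In its greedy form, the agent picks an action $a$ of highest value in its state $s$, observes a successor $s'$, and sets

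$$V(s,a):=\max\bigl(0,\ \max(V[s'],R(s,a))-K\bigr).\tag{1.1}$$

Here $V[s']$ is the highest action value at $s'$, $R$ is the reward, and $K\ge1$ is a step size.

Their navigation theorem (Theorem 4.6 in that paper) says that on every *reducible and restartable* (RR) problem, the greedy agent eventually stops walking in cycles without reward. The proof relies on fairness and gives no time bound. The authors suspect that learning can be very slow. For practice, they suggest large rewards and tasks that are close to deterministic.

We determine how far "eventually" can be improved. The classical lower bounds for Q-learning with zero initial values are exponential in the number of states (Whitehead, 1991; Koenig and Simmons, 1996; Jin et al., 2018, Appendix A). They hide the reward behind a combination lock, which the agent must open by random guessing. Ameloot and Van den Bussche (2015) prove convergence of a related cycle-detecting learner and examine its speed in simulations. To our knowledge, no bounds on the learning time of Value-Ramp have been published. It turns out to be far slower than random guessing, even when the reward is easy to find.

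Write $n$ for the number of states, $M$ for the reward quantity, and $m=\lceil M/K\rceil$ for the length of a full ramp. Navigation problems have $m>n$ by definition. Informally, the results are as follows.

**Slowness** (Theorem 3.2). There are RR problems with two actions, fair coin flips and $m=n+1$, on which an agent with zero initial values makes $2^{\Omega(n^2)}$ rewardless cycles with overwhelming probability. Throughout, it collects a reward every $O(n)$ steps on average, and a deterministic path to the reward is available. The cause is that the agent forgets correct choices exponentially more often than wrong ones.

**Tightness** (Theorem 4.1). On every RR problem with two actions and fair coin flips, the expected learning time is $2^{O(nm)}$. Hence the worst case is $2^{\Theta(n^2)}$ when $m=O(n)$. With three states it is $2^{\Theta(m)}$, so raising the reward can slow learning exponentially.

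**Outline.** Section 2 recalls the model and defines learning time. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 lists what remains open. Three supporting properties are proved in the appendix.

## 2 Greedy Value-Ramp

### 2.1 Basic definitions

The definitions in this subsection are those of Ameloot and Van den Bussche (2016). Fix an integer $K\ge1$. A *navigation problem* consists of:

- a set $S$ of $n$ states, with a nonempty subset of start states;
- a finite nonempty set $A$ of actions;
- nonempty successor sets $\delta(s,a)\subseteq S$;
- rewards $R(s,a)\in\{0,M\}$, not all zero, for an integer $M>nK$.

A pair $(s,a)$ is *rewarding* if $R(s,a)=M$. We put $m=\lceil M/K\rceil$, so that $M>nK$ is equivalent to $m>n$.

Let $L_1$ be the set of states with a rewarding action. Obtain $L_{i+1}$ by adding to $L_i$ every state $s$ that has an action $a$ with $\delta(s,a)\subseteq L_i$. A state is *reducible* if it lies in some $L_i$.

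**Definition 2.1.** A navigation problem is *RR* if:

1. every start state is reducible;
2. from each non-reducible state there is a path to each start state whose intermediate states are all non-reducible;
3. for each rewarding pair $(s,a)$, the set $\delta(s,a)$ is the set of start states.

A *value function* is a map $V:S\times A\to\mathbb N$, and $V[s]=\max_aV(s,a)$. An action is *preferred* at $s$ if it attains this maximum. A *configuration* is a pair $(s,V)$. A *greedy transition* executes a preferred action $a$, moves to some $s'\in\delta(s,a)$, and applies (1.1).

As in the navigation theorem, initial values are below $M$. By (1.1) they stay below $M$, and a rewarding transition writes exactly $M-K$.

### 2.2 Learning time formalized

A fair run may postpone learning for any finite time, so time bounds require probabilities. The agent chooses uniformly among the preferred actions. Each pair $(s,a)$ has a fixed distribution on $\delta(s,a)$, and $p>0$ denotes a lower bound on the probability of any successor.

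A problem is *binary* if it has two actions and each successor is drawn uniformly from a set of one or two states.

**Definition 2.2.** A *rewardless cycle* is a nonempty fragment of a run that begins and ends in the same state and has no rewarding transition. The *learning time* $\tau$ is the least $t$ such that no rewardless cycle lies entirely after the first $t$ transitions.

With zero initial values, the dynamics have a simple description.

**Lemma 2.3.** Suppose the initial values are zero. Then each state always has at most one action of positive value. Each state value equals $\max(0,M-jK)$ for a unique $j\in\{1,\dots,m\}$, called the *age* of the state. A rewarding transition from $s$ gives $s$ age $1$. Any other transition $s\to s'$ gives $s$ age $\min(m,\mathrm{age}(s')+1)$.

*Proof.* If $s$ has exactly one positive action, that action is executed. So after any transition from $s$, all actions of $s$ other than the executed one have value zero, and the new $V[s]$ is the right side of (1.1). The claims follow by induction. ∎

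Age $m$ means value zero. A state repeats its previous action unless it has age $m$.

## 3 Slow learning under fair coins

### 3.1 Lower bound result

We begin with the effect of the reward quantity. The following example quantifies the unlearning mechanism in Example 4.3 of Ameloot and Van den Bussche (2016).

**Example 3.1 (Three states).** Let $m\ge4$. At the start state $s$, action $a$ leads to $w$ and action $b$ leads to $g$. Both actions at $w$ return to $s$ with probability $p\le1/2$, and otherwise lead to $g$. Both actions at $g$ are rewarding and lead to $s$. All states are reducible, so the problem is RR.

Start from zero values, and cut the run into episodes at the rewards. With probability at least $1/64$, the first three episodes all follow $s\to w\to g$. After that, $s$ prefers only $a$, and $w$ has age $2$.

An episode with $j$ returns from $w$ to $s$ now gives $s$ the ages $3,5,\dots,3+2j$, capped at $m$, and leaves $w$ at age $2$. So the agent keeps action $a$ until some episode has $r=\lceil(m-3)/2\rceil$ returns. Each episode does so with probability $p^r$, and such an episode contains a rewardless cycle. Hence

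$$\mathbb E[\tau]\ \ge\ \tfrac1{64}\,p^{-(m-3)/2}.$$

This bound grows both with the reward and as the task approaches determinism. ∎

For $m=O(n)$ and $p=1/2$, the example is no slower than a combination lock. The main result goes much further.

**Theorem 3.2 (Slowness).** Let $M$ and $K$ satisfy $m\ge190$, and put $h=\lfloor m/38\rfloor$. There is a binary RR problem with reward $M$ and $n=m-1$ states on which, from zero initial values, the run contains at least $2^{h^2}/3$ non-overlapping rewardless cycles with probability $1-2^{-\Omega(n)}$. In particular, $\tau=2^{\Omega(n^2)}$ with this probability.

Section 3.2 contains the proof.

**Remark 3.3 (The task is otherwise easy).** In the problem constructed below, always choosing action $b$ reaches the reward along a deterministic shortest path. An agent that picks actions uniformly at random follows this path within $2^{O(n)}$ expected steps. Under any behavior, the expected time between rewards is $O(n)$. ∎

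### 3.2 Proof of Theorem 3.2

#### 3.2.1 Proof intuition

By Lemma 2.3, values travel backwards along the agent's path and age by one at each step. The task has a *ladder*, which is a combination lock with $\Theta(n)$ rungs. On each rung, the correct action leads to the next rung. The wrong action leads into one long shared *loop*. The agent nearly always leaves the loop towards the reward, and circles it with probability about $2^{-h}$.

The length of the loop is chosen so that a value that has circled once lands on a rung at age exactly $m-1$. That rung stays positive and keeps its wrong action. One step further back the value is zero, so the preceding rungs forget their correct actions. Dislodging the wrong action takes an older value, and these are about $2^h$ times rarer. Thus each of $\Theta(n)$ rungs costs a factor $2^{\Omega(n)}$.

Sharing the loop keeps the number of states linear, but it creates a difficulty. The loop stores many values at once, and rare old values might come out in bursts. We show that, after a transient, the outputs of the loop coincide with an independent sequence.

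#### 3.2.2 The task

Note that $h\ge5$. Put

$$q=2^{-h},\qquad d=15h,\qquad L=19h-2,\qquad F=L-2h,\qquad N=m-L-2.$$

Then $d\le L<N$. The states are:

- the rungs $x_1,\dots,x_d$, where $x_1$ is the only start state;
- the loop $w_1,\dots,w_L$;
- an escape lane $e_{F+1},\dots,e_L$;
- a side road $y_{F+2},\dots,y_N$.

Their number is $d+4h+N-1=m-1$.

At rung $x_i$, action $a$ leads to $w_1$. Action $b$ leads to $x_{i+1}$, or to $y_N$ if $i=d$. At all other states the two actions have the same successors:

| State | Successors |
|---|---|
| $w_1$ | $w_1,\ w_2$ |
| $w_F$ | $w_{F+1},\ e_{F+1}$ |
| $w_j$ with $L-h<j<L$ | $w_{j+1},\ y_{j+1}$ |
| $w_L$ | $w_1$ |
| any other $w_j$ | $w_{j+1}$ |
| $e_j$ with $j<L$ | $e_{j+1},\ y_{j+1}$ |
| $e_L$ | $w_1,\ x_1$ |
| $y_j$ with $j<N$ | $y_{j+1}$ |
| $y_N$ | $x_1$ |

The rewarding pairs are the two at $y_N$.

The rungs and the side road are reducible. The states $w_j$ and $e_j$ are not, because each of their actions has a successor among them. Each of them can reach $x_1$ through the loop and the escape lane. So the problem is RR.

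A *round* runs from one visit of $x_1$ to the next. A *pass* begins with the step $w_1\to w_2$ and ends at the next arrival at $w_1$ or $x_1$. A pass reaches $w_L$ with probability $q$ and $e_L$ with probability $q^2$. It therefore has three outcomes:

- it *returns* to $w_1$, with probability $\lambda=q+q^2/2$;
- it *escapes* from $e_L$ to $x_1$, with probability $\xi=q^2/2$;
- it takes the side road, with probability $\gamma=1-q-q^2$.

The routes of the passes are independent and identically distributed, and do not depend on the values.

#### 3.2.3 Labels

We replace ages by the labels $\mathsf Y$ (young), $\mathsf O$ (old) and $\mathsf D$ (dead):

| State | Ages labeled $\mathsf Y$ | Age labeled $\mathsf O$ | Ages labeled $\mathsf D$ |
|---|---|---|---|
| $w_j,\ e_j,\ y_j$ | $N+1-j$ | $m-1-j$ | $m-j,\dots,m$ |
| $x_i$ | $N+1,\dots,N+1+d-i$ | $m-1$ | $m$ |

The classes in each row are disjoint, since $N+d\le N+L=m-2$. Initially every label is $\mathsf D$. Define $\mathsf Y^+=\mathsf O$ and $\mathsf O^+=\mathsf D^+=\mathsf D$.

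Self-loops at $w_1$ can be ignored when tracking labels. They only change the value of $w_1$, which the step $w_1\to w_2$ then overwrites.

**Property 3.4.** Until the agent first reaches $x_d$, labels are well defined and obey these rules.

1. Outside the ladder, a step from index $j$ to index $j+1$ gives the state being left the label of its successor.
2. A returning step gives $w_L$ or $e_L$ the label $\ell^+$, where $\ell$ is the label of $w_1$.
3. An escape gives $e_L$ the label $\mathsf D$. A reward gives $y_N$ the label $\mathsf Y$.
4. A rung labeled $\mathsf D$ chooses its action by a fair coin. Any other rung repeats its previous action.
5. Action $a$ gives a rung the label of $w_1$. Action $b$ gives it $\mathsf Y$ if the next rung has $\mathsf Y$, and $\mathsf D$ otherwise.

*Proof.* We use Lemma 2.3 and induction on the run. Rules 1 and 4 are immediate. For rule 2, age $N$ at $w_1$ becomes $N+1=m-1-L$, and any age at least $m-2$ becomes at least $m-1$. For rule 3, $x_1$ has age at least $N+1$, so $e_L$ gets age at least $N+2=m-L$, while a reward gives age $1$.

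For rule 5, the ages $N$, $m-2$ and at least $m-1$ at $w_1$ become $N+1$, $m-1$ and $m$. Under action $b$, the young ages of $x_{i+1}$ become young ages of $x_i$, and the ages $m-1$ and $m$ both become $m$. ∎

From now on we study the process defined by these rules on an *infinite* ladder $x_1,x_2,\dots$, initially all dead. It agrees with the real run until $x_d$ is first reached. Each round almost surely takes action $a$ at some rung.

We draw in advance an independent fair *coin* for every round and every rung. The *input* $I_t$ is the label of $w_1$ when round $t$ takes action $a$. By rules 1–3, the inputs depend only on the routes of the passes, so they are independent of the coins.

A rung is in one of four *conditions*: $\mathsf D$, $(a,\mathsf Y)$, $(a,\mathsf O)$ or $(b,\mathsf Y)$. The evolution of the ladder is determined by its initial conditions, the inputs and the coins.

#### 3.2.4 Inputs and rungs

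Define a distribution $\zeta$ on labels by

$$\zeta(\mathsf Y)=\gamma,\qquad \zeta(\mathsf O)=\lambda\gamma,\qquad \zeta(\mathsf D)=\xi+\lambda(1-\gamma).$$

Since $q\le1/32$, we have $\zeta(\mathsf O)\ge q/2$ and $\zeta(\mathsf D)\le2q^2$. Hence

$$\theta:=\zeta(\mathsf D)/\zeta(\mathsf O)\le 2^{-(h-2)}.$$

Put $T_0=2^{3h}$.

**Property 3.5.** There is a sequence $I'_1,I'_2,\dots$ of independent labels with law $\zeta$, independent of the coins, such that with probability at least $1-2m^2q$ we have $I_t=I'_t$ for all $t>T_0$. *(See Appendix A.1.)*

**Property 3.6.** Run the infinite ladder for $T$ rounds, on inputs independent of the coins, from fixed conditions in which every rung $x_i$ with $i>k$ is dead. Let $B_i$ be the expected number of rounds in which the agent visits $x_i$ and finds it dead. Then for every $i>k$:

1. $B_{i+1}\le B_i/2$;
2. if the inputs are independent with law $\zeta$, then $B_{i+1}\le3+\theta B_i$.

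*(See Appendix A.2.)*

In Property 3.6 we always have $B_i\le T$. For $i>k$, the first visit to $x_i$ finds it dead, so the probability of reaching $x_i$ is at most $B_i$.

#### 3.2.5 The last rung stays out of reach

Apply part 1 of Property 3.6 to the first $T_0$ rounds, with $k=0$. The agent reaches $x_{4h+1}$ with probability at most $T_02^{-4h}=q$. If it does not, then after round $T_0$ the ladder is in one of $4^{4h}=2^{8h}$ joint conditions, each with all rungs beyond $x_{4h}$ dead.

Fix any one of these joint conditions. Run the ladder from it for $T=2^{h^2}$ rounds, using the inputs $I'_t$ and the coins of the rounds $t>T_0$. Starting from $B_{4h+1}\le T$, apply part 2 of Property 3.6 a total of $2h-1$ times:

$$B_{6h}\ \le\ 6+\theta^{2h-1}T\ \le\ 6+2^{h^2-(h-2)(2h-1)}\ \le\ 7.$$

The last step uses $h\ge5$. Part 1 then gives $B_d\le7\cdot2^{-9h}$.

By a union bound, with probability at least $1-7q$, *none* of the $2^{8h}$ joint conditions leads to $x_d$ within these $T$ rounds. It therefore does not matter that the actual condition may be correlated with later inputs.

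Together with Property 3.5, this shows that the agent avoids $x_d$ for $T_0+T$ rounds with probability at least $1-(2m^2+8)q$.

Finally, in each round the first step from $w_1$ is a self-loop with probability $1/2$, independently. By Hoeffding's inequality, at least $T/3$ of the first $T$ rounds have such a self-loop, except with probability $e^{-T/18}$. Each self-loop is a rewardless cycle. The total failure probability is $2^{-\Omega(n)}$. ∎

## 4 Learning time on all RR problems

### 4.1 Upper bound result

**Theorem 4.1 (Tightness).** Consider any RR problem, with any initial values below $M$, and put $\Lambda=10\,n\,|A|\,m$. Then

$$\mathbb E[\tau]\ \le\ n\,\Lambda\,(|A|/p)^{\Lambda}.$$

Section 4.2 contains the proof. Since $n<m$, combining it with Theorem 3.2 and Example 3.1 gives the following.

**Corollary 4.2.** The worst-case expected learning time of greedy Value-Ramp on binary RR problems is:

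- $2^{\Theta(n^2)}$ among problems with $n$ states and $m\le Cn$, for each constant $C>1$;
- $2^{\Theta(m^2)}$ among all problems with ramp length $m$;
- $2^{\Theta(m)}$ among problems with ramp length $m$ and three states.

Each statement holds both for zero initial values and for worst-case initial values below $M$.

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Approach

Ameloot and Van den Bussche (2016) prove their theorem by steering the agent so that a set of correctly valued states grows. We follow that plan, and our tight sets correspond to their strategies. The new part is a steering rule that needs only $\Lambda$ transitions per start state.

To count the transitions we adapt a potential from the analysis of real-time search: the sum of all values minus the value of the current state (see Koenig and Simmons, 1996). An additional term pays for steps between states of value zero.

#### 4.2.2 Tight sets

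Let $Z\subseteq S$ and let $V$ be a value function. A pair $(s,a)$ is an *exit* if it is rewarding or $\delta(s,a)\subseteq Z$. Its *target* is $M-K$ if it is rewarding, and otherwise

$$\min\{V[s']:s'\in\delta(s,a)\}-K.$$

An exit is *calibrated* if its value equals its target. The set $Z$ is *tight* for $V$ if every preferred action of every state in $Z$ is a calibrated exit.

**Property 4.3.** Let $Z$ be tight for $V$.

1. From any state of $Z$, at most $|Z|$ greedy transitions lead through $Z$ and a reward to any chosen start state, without changing $V$.
2. Every state of $Z$ is reducible, and every exit at a state outside $Z$ has a positive target.
3. In every greedy continuation from value function $V$, whenever the agent is in $Z$, it obtains its next reward without first making a rewardless cycle.

*(See Appendix B.)*

Say that a start state $s_0$ is *secured* once the agent is at $s_0$ while $s_0$ lies in a set that is tight for the current values.

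**Property 4.4.** From any configuration with values below $M$, and for any start state $s_0$, some sequence of at most $\Lambda$ greedy transitions secures $s_0$.

We prove this below. It implies the theorem as follows. Every prescribed greedy transition has probability at least $p/|A|$. So each block of $\Lambda$ transitions secures $s_0$ with conditional probability at least $(p/|A|)^\Lambda$. Summing over the start states, the expected time until all are secured is at most $n\Lambda(|A|/p)^\Lambda$.

At that time the agent is at a start state, and each later reward returns it to one. By Property 4.3(3), no further rewardless cycle occurs.

#### 4.2.3 Steering the agent

Fix $s_0$. We give each state a rank $\rho(s)\in\{1,\dots,n\}$ and a *guide action* $\alpha(s)$.

- If $s$ is reducible, $\rho(s)$ is the least $i$ with $s\in L_i$. The guide action is rewarding if $i=1$, and otherwise has all its successors in $L_{i-1}$.
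- If $s$ is non-reducible, take a shortest path from $s$ to $s_0$ through non-reducible states. Then $\rho(s)$ is $\rho(s_0)$ plus the length of this path, and $\alpha(s)$ is its first action.

We maintain a tight set $Z$, initially empty, that contains neither $s_0$ nor the current state $s$.

**Case 1.** Every preferred action at $s$ is a calibrated exit. Add $s$ to $Z$, which keeps $Z$ tight. If $s=s_0$, stop. Otherwise move to $s_0$ using Property 4.3(1).

If Case 1 does not apply, choose a preferred action $a$ that is not a calibrated exit. When $V[s]=0$, choose $a=\alpha(s)$. This is allowed, because then all actions are preferred, and none is calibrated by Property 4.3(2). Execute $a$ according to the first case that applies.

**Case 2.** $(s,a)$ is an exit. If it is rewarding, move to $s_0$. Otherwise move to a successor of least value, and then to $s_0$ using Property 4.3(1). Either way, $(s,a)$ becomes calibrated.

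**Case 3.** $a=\alpha(s)$. Move to a successor outside $Z$ of smaller rank. For reducible $s$, one exists because $(s,a)$ is not an exit. For non-reducible $s$, the next state on the chosen path is $s_0$ or non-reducible, and hence outside $Z$.

**Case 4.** Some successor lies outside $Z\cup\{s\}$. Move there.

**Case 5.** Otherwise $\delta(s,a)\setminus Z=\{s\}$. Move to $s$.

Values at states of $Z$ never change, so $Z$ stays tight. A calibrated exit at a state outside $Z$ is never executed, and its target is constant, so it stays calibrated.

#### 4.2.4 Counting transitions

Put $P=n|A|$. Three kinds of events can be counted directly.

- Case 1 occurs at most $n$ times and Case 2 at most $P$ times. Each occurrence uses at most $n$ transitions, for a total of at most $2Pn$.
- Once a pair is executed in Case 5, all its later executions outside $Z$ are also in Case 5. It is not a guide pair, so it is executed only while its value is positive. Each execution lowers $\lceil V(s,a)/K\rceil$ by one. So Case 5 occurs at most $Pm$ times.
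- Call a Case 4 step *erasing* if its successor has value zero. Such a step gives value zero to a non-guide pair, which is then never executed again. So there are at most $P$ erasing steps.

Call the remaining steps, those of Case 3 and the non-erasing ones of Case 4, *ordinary*. To count them, define

$$\omega(s,v)=\begin{cases}n+\lceil v/K\rceil&\text{if }v>0,\\ n-\rho(s)&\text{if }v=0,\end{cases}
\qquad
\Phi(s,V)=\sum_{(u,c)\in S\times A}\omega\bigl(u,V(u,c)\bigr)-\omega\bigl(s,V[s]\bigr).$$

The weight $\omega$ is nondecreasing in $v$ and lies in $[0,n+m]$. Thus $0\le\Phi\le P(n+m)$.

A step of Case 3 or 4 executes a preferred action and moves to some $s'\ne s$. It changes $\Phi$ by

$$\omega\bigl(s,\max(0,V[s']-K)\bigr)-\omega\bigl(s',V[s']\bigr).$$

If $V[s']>0$, this is at most $-1$. If $V[s']=0$, it equals $\rho(s')-\rho(s)$. So an ordinary step lowers $\Phi$ by at least one, and an erasing step raises it by at most $n-1$.

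Case 5 does not raise $\Phi$. Indeed, the current state contributes the sum of its weights minus the largest one, and this quantity is nondecreasing in each weight.

An occurrence of Case 1 or 2 raises $\Phi$ by at most $n+m$. The only value it can change belongs to the preferred pair that the old $\Phi$ omits.

Hence there are at most $3P(n+m)+P(n-1)$ ordinary steps. The procedure therefore stops, with $s_0$ secured, after at most

$$2Pn+Pm+P+3P(n+m)+P(n-1)=P(6n+4m)\le\Lambda$$

transitions. This proves Property 4.4 and Theorem 4.1. ∎

## 5 Conclusion and further work

For two actions, fair coins and ramps of length $O(n)$, the best general bound on the expected time in the navigation theorem is $2^{\Theta(n^2)}$. Several questions remain.

**Intermediate rewards.** Our bounds match for $m=O(n)$ and for three states, but they do not determine the joint dependence on $n$ and $m$. In particular, the lengths in Theorem 3.2 are chosen to fit $m$. We conjecture that the worst case on binary problems with zero initial values is $2^{\Theta(n^2+m)}$.

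**Initial values.** The lower bounds start from zero. Koenig and Simmons (1996) show that a change of initialization can make Q-learning polynomial on deterministic tasks. We do not know the worst-case learning time on RR problems when all initial values equal $M-K$.

**Slower forgetting.** For biological reasons, Ameloot and Van den Bussche (2016) propose a variant in which an update subtracts at most $K$. Our construction relies on a single update erasing a preference, so it does not settle the learning time of that variant.

## Appendix

## A Proof details of Theorem 3.2

### A.1 Proof of Property 3.5

The argument is modeled on the output theorem of Burke (1956) and the product distributions of Jackson (1957) for queues. We prove everything we need directly.

The states $w_2,\dots,w_L,e_{F+1},\dots,e_L$ form a tree with root $w_2$. For each tree state $v$ we define a law $\mu_v$ on labels, working upwards from the leaves. Draw a successor $v'$ of $v$ uniformly, and take:

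- a sample of $\mu_{v'}$, if $v'$ is in the tree;
- $\mathsf Y$, if $v'$ is on the side road;
- $\mathsf D$, if $v'=x_1$;
- $\ell^+$ for a sample $\ell$ of $\zeta$, if $v'=w_1$.

From the three outcomes of a pass, $\mu_{w_2}(\mathsf Y)=\gamma$ and $\mu_{w_2}(\mathsf O)=\lambda\zeta(\mathsf Y)$. Hence $\mu_{w_2}=\zeta$. Let $\mu$ be the product of the laws $\mu_v$ over the tree.

Assume for now that the whole side road is labeled $\mathsf Y$. Rules 1 and 3 preserve this.

**A pass preserves $\mu$.** We show the following for every tree state $v$, by induction from the leaves.

> Suppose the labels strictly below $v$ have their product law, and $w_1$ has an independent label of law $\zeta$. Let the agent walk from $v$ until it leaves the tree. Then the labels on $v$ and below have their product law.

Condition on the first step $v\to v'$. Suppose first that $v'$ is in the tree. Then $v$ receives the old label of $v'$, which has law $\mu_{v'}$ and is not read again. By induction, the subtree of $v'$ ends with its product law. It is independent of the label given to $v$, and of any other subtree of $v$, which is untouched.

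Suppose next that $v'$ is outside the tree. Then nothing below $v$ changes, and $v$ receives an independent label of the kind listed in the definition of $\mu_v$.

For every $v'$, therefore, the labels strictly below $v$ have the same product law and are independent of the new label of $v$. Averaging over $v'$ gives that label the law $\mu_v$, which proves the claim.

A pass first copies the label of the root to $w_1$. Under $\mu$, this label has law $\zeta$ and is independent of the rest of the tree. So the claim for $v=w_2$ shows that a pass preserves $\mu$.

**A round produces an independent label.** Write the transition kernel of a pass, on labelings of the tree, as $Q_R+Q_E$. Here $Q_R$ accounts for the passes that return and $Q_E$ for those that end the round. Their row sums are $\lambda$ and $1-\lambda$.

Put $\nu=\mu Q_E/(1-\lambda)$. Invariance of $\mu$ says that $\mu=(1-\lambda)\nu+\mu Q_R$. Iterating this identity gives

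$$\mu=(1-\lambda)\sum_{j\ge0}\nu Q_R^{\,j}.$$

If a round begins with a labeling of law $\nu$, the right side is exactly the law of the labeling at the beginning of its last pass. The route of that pass is independent of this labeling, and is distributed as a route conditioned not to return.

The last pass copies the root label to $w_1$, where it becomes the input of the next round. This label has law $\zeta$. Since the pass does not return, the final labeling of the tree depends only on the route and the non-root labels. It is thus independent of the next input, and its law is $\mu Q_E/(1-\lambda)=\nu$.

Now define a reference process that uses the same routes as the actual process. It starts with a young side road, a tree labeling of law $\nu$, and a label of law $\zeta$ on $w_1$. These are drawn independently of each other and of all routes and coins. Let $I'_t$ be its inputs.

By induction, conditional on $I'_1,\dots,I'_t$, the tree has law $\nu$ at the beginning of round $t$, and $I'_{t+1}$ has law $\zeta$. So the $I'_t$ are independent with law $\zeta$.

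**The initial labels disappear.** Regard the labels outside the ladder as carried by tokens, ignoring self-loops. A step $s\to s'$ between two such states moves the token of $s'$ to $s$. A step into $x_1$ creates a new token on the state being left. Entering $w_1$ from the ladder reads and removes the token there.

Tokens move identically in the two processes, and new tokens always have the same label in both. So $I_t\ne I'_t$ is possible only if round $t$ reads one of the fewer than $m$ original tokens.

A token at a state of index $j\ge2$ moves to index $j-1$ in any pass that visits this state. Each pass does so with probability at least $q^2$. The token thus reaches $w_1$ within $Nq^{-2}$ passes in expectation. It is then sent back to index $L$ with probability $\lambda\le1/2$, and otherwise it is read in the next round. So its final arrival at $w_1$ takes at most $2Nq^{-2}$ passes in expectation.

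Every round contains a pass, and $T_0=q^{-3}$. By Markov's inequality, a given original token is read after round $T_0$ with probability at most $2Nq$. A union bound over the original tokens gives at most $2m^2q$. ∎

### A.2 Proof of Property 3.6

Let $U_i$ be the expected number of rounds in which the agent visits $x_i$ and finds label $\mathsf O$ or $\mathsf D$. Then $B_i\le U_i\le T$. Fix $i>k$.

**First part.** Every visit counted by $U_{i+1}$ comes from $x_i$ by action $b$, and leaves $x_i$ dead. Rung $x_i$ is also dead initially, and it can adopt action $b$ only by a coin flip while dead. So each such visit can be charged to a distinct round in which the agent finds $x_i$ dead and the coin says $b$. That coin is fair and independent of the agent finding $x_i$ dead. Hence

$$B_{i+1}\le U_{i+1}\le B_i/2.\tag{A.1}$$

**Second part.** Let $C$ be the expected number of rounds that take action $a$ at $x_{i+1}$. Whether round $t$ does so is determined by the coins and the earlier inputs, so it is independent of the input of round $t$. The expected numbers of old and dead inputs received by $x_{i+1}$ are therefore $\zeta(\mathsf O)C$ and $\zeta(\mathsf D)C$.

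An old input received by $x_{i+1}$ is found at the next visit to this rung, if there is one. By (A.1),

$$\zeta(\mathsf O)\,C\ \le\ 1+U_{i+1}\ \le\ 1+B_i/2.$$

If the agent finds $x_{i+1}$ dead, then either this is the first visit, or the previous visit left the rung dead. In the latter case, that visit either took action $b$ into a rung that was not young, or received a dead input. By (A.1) applied to $i+1$,

$$B_{i+1}\ \le\ 1+U_{i+2}+\zeta(\mathsf D)\,C\ \le\ 1+B_{i+1}/2+\theta\,(1+B_i/2).$$

Rearranging, and using $\theta\le1/2$, gives $B_{i+1}\le3+\theta B_i$. ∎

## B Proof details of Theorem 4.1

We prove Property 4.3. Let $Z$ be tight for $V$.

**First part.** From a state of $Z$, take any preferred action. If it is not rewarding, move to a successor of least value. By calibration, this step rewrites the existing value, stays in $Z$, and raises the value of the current state by exactly $K$. No state can repeat, so a rewarding action is taken within $|Z|$ transitions. That action rewrites the value $M-K$, and may lead to any start state.

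**Second part.** Each state of $Z$ has an action that is rewarding, or whose successors all lie in $Z$ and have larger values. By downward induction on the value, all states of $Z$ are reducible.

The walk in the first part shows that $V[s]\ge M-|Z|K$ for all $s\in Z$. If some state lies outside $Z$, then $|Z|+1\le n$. Its exits therefore have targets at least $M-(|Z|+1)K\ge M-nK>0$.

**Third part.** We claim that every later value function $V'$ satisfies the following for all $s\in Z$:

- $V'(s,a)\ge V[s]$ for every action $a$ preferred at $s$ under $V$;
- $V'(s,a)=V(s,a)<V[s]$ for every other action $a$.

This holds for $V'=V$. While it holds, the agent at $s\in Z$ can only execute actions preferred under $V$. Such an action is either rewarding and writes $M-K=V[s]$, or moves to some $s'\in Z$ and writes at least

$$V'[s']-K\ \ge\ V[s']-K\ \ge\ V[s].$$

Transitions from states outside $Z$ do not affect these values. The claim follows by induction.

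Consequently, every later rewardless step $s\to s'$ from a state of $Z$ stays in $Z$ and satisfies $V[s']>V[s]$, for the original function $V$. No state can repeat before the next reward. ∎
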